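\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Opt}{\mathit{Opt}}
\newcommand{\Alg}{\mathit{Alg}}
\newcommand{\Follow}{\mathit{Follow}}
\newcommand{\val}[1]{\lVert #1\rVert}

\title{Online Allocation with Traffic Spikes of Unknown Size:\\
A Characterization of the Attainable Competitive Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the traffic spike model of Esfandiari, Korula and Mirrokni, the input to an online budgeted allocation problem consists of items drawn from a known forecast, interleaved with any number of adversarial items. The competitive ratio is a function of $\lambda$, the unknown share of the optimum that is due to the forecast items. We determine exactly which nondecreasing functions of $\lambda$ a single algorithm can guarantee in the weighted case. For every such function, the largest attainable multiple of it is given by an explicit mathematical program, and forecasts with one item type are already the hardest. We solve the program to obtain the exact trade-off between the worst-case ratio and the ratio under an accurate forecast. In particular, an algorithm can keep the optimal worst-case ratio $1-1/e$ and achieve $0.9127\ldots$ at $\lambda=1$, and this constant is optimal; the previous guarantee at $\lambda=1$ was about $0.81$. We also give one algorithm that matches the known upper bound $1-(1-\lambda)e^{\lambda-1}$ for all $\lambda\le 0.497$ simultaneously, and another that is within a factor $0.93$ of it for all $\lambda$.
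\end{abstract}

\section{Introduction}

Online budgeted allocation, also called the AdWords problem, is a basic model for the sale of Internet advertisements. There are $n$ agents (advertisers), and agent $j$ has a budget $B_j$. Items (impressions) arrive one by one, and item $i$ reveals a weight $w_{ij}\ge 0$ for each agent $j$. The algorithm must at once give the item to one agent or discard it, and no agent may receive more total weight than its budget. The objective is the total weight allocated. As is customary, we assume that weights are small relative to budgets.

The two extreme arrival models are well understood. For adversarial input the optimal competitive ratio is $1-1/e$~\cite{KVV,KP,MSVV,BJN}. For independent draws from a distribution, or for random order, ratios close to $1$ are possible~\cite{DH,DJSW}. Real traffic lies in between, since a predictable base load is overlaid with surges that nobody forecast.

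Esfandiari, Korula and Mirrokni~\cite{EKM} modeled this by the \emph{Robust Budgeted Allocation} problem. The algorithm knows that $f$ items will be drawn from a given distribution, and an adversary inserts further items at will. Guarantees are stated in terms of the share $\lambda\in[0,1]$ of the optimum that comes from the forecast items, and the algorithm is not told $\lambda$. They proved that no algorithm has a ratio above
\[
h(\lambda)=1-(1-\lambda)e^{\lambda-1}.
\]
For unweighted graphs they achieved $\lambda+(1-\lambda)^2(1-1/e)$, and Kumar, Purohit, Schild, Svitkina and Vee~\cite{KPSSV} later reached $h(\lambda)$ for unweighted fractional matching in the closely related semi-online model. For general weights, the best published guarantee that we know is still the numerically computed curve of~\cite{EKM}. Its explicit part is the line $0.3714+0.4362\lambda$ for $\lambda\ge0.6882$, which ends at $0.8076$.

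Because $\lambda$ is unknown, the guarantee of an algorithm is a whole curve, and with general weights the points of this curve compete with each other. Sending the forecast items to their highest bidders is right if no spike comes, and it is costly if a spike then needs those same agents. The basic question about the model is therefore which curves can be guaranteed.

\paragraph{Our Model and Results.}
We work in the model of~\cite{EKM} and answer this question for all nondecreasing curves. To a curve $r$ we associate a mathematical program, which mentions neither forecasts nor algorithms. Our main result, Theorem~\ref{thm:main}, says that $r$ can be guaranteed if and only if the value $\rho(r)$ of the program is at least $1$. Thus $\rho(r)\,r$ is the best multiple of $r$ that any online algorithm achieves. For a curve with $K$ steps the program has $O(K^2)$ variables, so the exact trade-off among any $K$ values of $\lambda$ is a finite-dimensional problem.

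We solve this problem for the worst-case ratio $R$ against the ratio $C$ at $\lambda=1$ (Theorem~\ref{thm:frontier}). One can have $C=1$ exactly when $R\le1/2$. At the optimal worst-case ratio $R=1-1/e$, the best possible $C$ is
\[
1-\max_{0<x<1}\frac{(1-x)(e^x-1-x)}{(e-1)\,x}=0.9127\ldots
\]
We also give two explicit algorithms for intermediate $\lambda$. The first has the optimal ratio $h(\lambda)$ for every $\lambda\le0.497$, and a ratio of at least $0.546+0.3\lambda$ for larger $\lambda$ (Theorem~\ref{thm:interval}). The second has ratio $0.93\,h(\lambda)$ for every $\lambda$, whereas $0.952\,h(\lambda)$ is impossible (Theorem~\ref{thm:uniform}). The best constant here is $\rho(h)$, which we have not evaluated exactly.

The proof of the characterization has three parts. We first reduce the design of an algorithm to the choice of one load vector for the forecast items. Next, the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma shows that if the program has value at least $1$, then every forecast admits a load vector that is good against all spikes at once. Finally, suppose the value is below $1$. A solution of the program only defeats one particular load vector, while a hard instance must defeat all of them. We obtain such an instance from the Gale--Nikaido--Debreu lemma on market equilibria: its weights are inversely proportional to prices whose existence the lemma forces.

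\subsection{Other Related Work}

\noindent{\bf Online allocation with predictions.}
Mirrokni, Oveis Gharan and Zadimoghaddam~\cite{MOZ} ask for one algorithm that does well under both adversarial and random order. Mahdian, Nazerzadeh and Saberi~\cite{MNS} began the study of AdWords with unreliable advice. Jin and Ma~\cite{JM} found the tight robustness--consistency trade-off for two stages, and~\cite{SE,CJS,LMP} treat online and multi-stage arrivals. There the advice may be entirely wrong. Here the forecast items do arrive, which permits stronger trade-offs. Elenter, Angelopoulos, D\"urr and Lefki~\cite{EADL} ask whether a prescribed profile of ratios is feasible, as we do, for one-way trading.

\medskip\noindent{\bf Sources of the techniques.}
From~\cite{EKM} we take the scheme of serving a quota of each type by an offline plan and passing the remaining items to an adversarial algorithm. Section~\ref{sec:potential} also uses their idea of choosing the plan by a concave potential. The conditions we put on that potential resemble the bounds on penalty functions in~\cite{JM}. Lemma~\ref{lem:balance} is the standard analysis of~\cite{MSVV,BJN} started from nonzero loads, and our spikes are the triangular instances of~\cite{KVV,MSVV}. The use of the KKM lemma together with compactness goes back to Fan~\cite{Fan}. John~\cite{John} proved an analogous equivalence between a KKM-type condition and the solvability of Minty variational inequalities on all compact convex sets. Our converse has to produce a set that arises from a forecast.

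\section{Preliminaries and Techniques}

\subsection{Model}

An item \emph{type} $\tau$ is a vector of weights $(w_{\tau j})_j$. A \emph{forecast} $(D,f)$ consists of an integer $f\ge0$ and a distribution on finitely many types, in which $\tau$ has probability $D_\tau>0$. The algorithm knows the budgets and the forecast. In each step the adversary sends either a fresh independent draw from $D$, called a \emph{stochastic} item, or an \emph{adversarial} item of its own choice. Exactly $f$ items are stochastic, and the algorithm is not told which. The adversary may look at earlier draws but not at the algorithm's random choices. An \emph{instance} consists of the budgets, the forecast and the adversary's strategy. We write $\Alg$ and $\Opt$ for the values of the algorithm and of the offline optimum, and we assume $\E[\Opt]>0$.

\begin{definition}\label{def:lambda}
For each realization, fix an optimal allocation that gains as much as possible from the stochastic items. The instance is \emph{$\lambda$-stochastic} if the expectation of this gain is $\lambda\,\E[\Opt]$.
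\end{definition}

We make the two assumptions of~\cite{EKM}, small weights and long input.

\begin{definition}
An instance is \emph{$\eps$-regular} if $w_{ij}\le\eps B_j$ always holds, and either $f=0$, or $f\ge2$ and $fD_\tau\ge15\eps^{-2}\ln f$ for every type $\tau$.
\end{definition}

\begin{definition}
A \emph{curve} is a nondecreasing function $r:[0,1]\to[0,\infty)$ that is not identically zero. It is \emph{attainable} if for every $\delta>0$ there are an $\eps>0$ and a randomized online algorithm such that
\[
\E[\Alg]\ge(r(\lambda)-\delta)\,\E[\Opt]
\]
for every $\lambda$ and every $\eps$-regular $\lambda$-stochastic instance.
\end{definition}

Monotonicity means that the ratio $r(\lambda)$ is promised whenever the share of the forecast is at least $\lambda$. We do not assume continuity.

\subsection{Algorithms that Follow a Plan}

We measure loads as fractions of budgets. For load vectors $x,y\in[0,1]^n$, put
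\[
\val{x}=\sum_jB_jx_j,\qquad \phi(z)=1-e^{z-1},\qquad
V(x,y)=\sum_jB_j\bigl(x_j+y_j\phi(x_j)\bigr).
\]
The function $V$ is affine in $y$ and concave in $x$, and $0\le\partial V/\partial x_j\le B_j$. Note also that $h(z)=z+(1-z)\phi(z)$.

\begin{definition}
A \emph{plan} is a vector $x\in[0,1]^n$ for which there are $z_{\tau j}\ge0$ with $\sum_jz_{\tau j}\le fD_\tau$ for all $\tau$ and $\sum_\tau w_{\tau j}z_{\tau j}=B_jx_j$ for all $j$. We write $P$ for the polytope of plans and $W=\max_{x\in P}\val{x}$.
\end{definition}

Given a plan $x$, the algorithm $\Follow(x)$ builds a fractional allocation, treating items as divisible. The first $(1-\eps)fD_\tau$ units of type $\tau$ to arrive, whatever their origin, form the \emph{quota} of $\tau$. Agent $j$ gets a fraction $z_{\tau j}/(fD_\tau)$ of each such unit, so the quotas give it a load of at most $x_j$.

Everything else is \emph{surplus}. For the surplus we keep levels $\ell_j\le1$, which start at $x_j$ and grow by the surplus load given to $j$. Each piece of surplus is divided among the agents, or partly discarded, so as to maximize
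\[
\Phi=\sum_jB_j\int_{x_j}^{\ell_j}\phi(z)\,dz .
\]
The fractional allocation respects the budgets, and we round it online by Lemma~\ref{lem:round}.

\begin{lemma}\label{lem:balance}
If some fractional allocation of the surplus has load vector $y\in[0,1]^n$, then the fractional algorithm gains at least $\sum_jB_jy_j\phi(x_j)$ from the surplus.
\end{lemma}
\begin{proof}
Consider a piece of mass $\mu$ of item $i$, and let $\kappa=\max_jw_{ij}\phi(\ell_j)$ just after it is processed. If $\kappa>0$, an agent attaining the maximum is not full. By optimality the whole piece was then allocated, and only to agents attaining $\kappa$. As $\phi$ is decreasing, $\Phi$ grew by at least $\mu\kappa$. This also holds if $\kappa=0$. Levels only rise, so summing over the pieces shows that the final levels satisfy $\Phi\ge\sum_jB_jy_j\phi(\ell_j)$. Since $\int_x^\ell\phi=(\ell-x)-(\phi(x)-\phi(\ell))$ and $y_j\le1$, the gain is
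\[
\sum_jB_j(\ell_j-x_j)\ge\sum_jB_j\bigl(y_j\phi(\ell_j)+\phi(x_j)-\phi(\ell_j)\bigr)\ge\sum_jB_jy_j\phi(x_j).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:round}
If $w_{ij}\le\eps B_j$ always holds, a deterministic online fractional allocation $(\xi_{ij})$ can be rounded online while keeping a $1-O(\eps^{1/3})$ fraction of its value in expectation.
\end{lemma}
\begin{proof}
Let $\eta=\eps^{1/3}$. Independently for each item $i$, offer it to at most one agent, choosing $j$ with probability $(1-\eta)\xi_{ij}$, and allocate it if it fits. Fix the input sequence. The total weight of the items other than $i$ offered to $j$ has mean at most $(1-\eta)B_j$ and variance at most $\eps B_j^2$. By Chebyshev's inequality it exceeds $(1-\eps)B_j$ with probability at most $\eps/(\eta-\eps)^2=O(\eta)$. Hence each offer is accepted with probability $1-O(\eta)$.
\end{proof}

\begin{theorem}\label{thm:follow}
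Consider an $\eps$-regular instance with $\eps$ sufficiently small. Let $t$ and $y$ be the expected load vectors of the stochastic and of the adversarial items in the optimal allocation of Definition~\ref{def:lambda}. Then $t\in P$, $t_j+y_j\le1$ for all $j$, and for every plan $x$ the algorithm $\Follow(x)$ satisfies
\[
\E[\Alg]\ge V(x,y)-O(\eps^{1/3})\,\E[\Opt].
\]
\end{theorem}
\begin{proof}
To see that $t\in P$, let $z_{\tau j}$ be the expected number of stochastic items of type $\tau$ that the optimum gives to $j$. Feasibility of the optimum gives $t_j+y_j\le1$.

Let $N_\tau$ be the number of stochastic items of type $\tau$ and let $d_\tau=\max\{0,(1-\eps)fD_\tau-N_\tau\}$. Call a realization \emph{short} if some $d_\tau$ is positive. This cannot happen if $f=0$. Otherwise there are at most $f$ types, and by the Chernoff bound it has probability at most $f\cdot f^{-7.5}\le\eps$. In a realization that is not short, the quotas earn $(1-\eps)\val{x}$.

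Let $\hat y$ be the realized load vector of the adversarial items in the optimum. If there are $A_\tau$ adversarial items of type $\tau$, the surplus contains at least $A_\tau-d_\tau$ units of that type. It also contains all items whose type is not in the forecast. So we can copy the optimum's allocation of the adversarial items onto the surplus, after deleting at most $d_\tau\le fD_\tau$ units of each type $\tau$. The load vector of the deleted part is a plan, so its value is at most $W$, and it is zero unless the realization is short. By Lemma~\ref{lem:balance}, the fractional value is at least $V(x,\hat y)-\eps W$, less a further $2W$ in a short realization. Taking expectations and rounding,
\[
\E[\Alg]\ge(1-O(\eps^{1/3}))\,(V(x,y)-3\eps W).
\]
Applied to a plan of value $W$, this shows $W\le2\E[\Opt]$. For any plan we then have $V(x,y)\le W+\val{y}\le3\E[\Opt]$, and the theorem follows.
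\end{proof}

\section{Attainable Ratios for Robust Budgeted Allocation}

Theorem~\ref{thm:follow} sees an instance only through the pair $(t,y)$. We give such pairs a name.

\begin{definition}
Given budgets $B_1,\dots,B_n>0$, a \emph{scenario} is a pair $(t,y)$ of nonnegative vectors, not both zero, with $t_j+y_j\le1$ for all $j$. Its \emph{share} is $\val{t}/\val{t+y}$, and its \emph{target} for a curve $r$ is
\[
\Psi_r(t,y)=\val{t+y}\cdot r\!\left(\frac{\val{t}}{\val{t+y}}\right).
\]
\end{definition}

Mathematical Program~\ref{mp} chooses budgets and a distribution over scenarios. It evaluates the average of the forecast loads $t^k$ against each scenario in turn. Let $\rho(r)$ be its value.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.92\textwidth}{
\begin{alignat*}{2}
\text{Infimum of:}\quad&\max_{1\le k\le K}\ \frac{V(x,y^k)}{\Psi_r(t^k,y^k)}\\
\text{Subject to:}\quad&x=\textstyle\sum_{k=1}^K\omega_kt^k\\
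&(t^k,y^k)\text{ is a scenario with }\Psi_r(t^k,y^k)>0&\qquad&\forall\,1\le k\le K\\
&\textstyle\sum_k\omega_k=1,\quad\omega_k>0,\quad B_j>0&&\forall\,1\le k\le K,\ 1\le j\le n
\end{alignat*}}}
\caption{Mathematical Program 1. The integers $n,K\ge1$ and the budgets are among the variables.}
\label{mp}
\end{figure}

\begin{theorem}\label{thm:main}
A curve $r$ is attainable if and only if $\rho(r)\ge1$. Consequently, $\rho(r)\,r$ is the largest attainable multiple of $r$. If $r$ takes at most $K$ positive values, the program may be restricted to at most $K$ scenarios and $3K$ agents.
\end{theorem}

We call a solution with $V(x,y^k)<\Psi_r(t^k,y^k)$ for all $k$ an \emph{obstruction} to $r$. Thus $\rho(r)\ge1$ means that there is no obstruction. Lemma~\ref{lem:plan} gives the algorithm in this case, and Lemma~\ref{lem:hard} gives the hardness result in the other case. The second sentence of the theorem follows because $\rho(cr)=\rho(r)/c$ for $c>0$. We begin with the third.

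\begin{lemma}
If $r$ takes at most $K$ positive values, every solution of the program can be replaced by one with at most $K$ scenarios, at most $3K$ agents, and no larger objective.
\end{lemma}
\begin{proof}
Group the scenarios by the value of $r$ at their share. Replace each group by its $\omega$-weighted average, which receives the total weight of the group. This leaves $x$ unchanged. The new share lies between the smallest and largest shares in the group, so $r$ has the same value there. Both $V$ and $\Psi_r$ are therefore averaged, and the objective does not increase. The objective now depends only on the at most $3K$ numbers $V(x,y^k)$, $\val{t^k}$, $\val{y^k}$, which are linear in the budgets. By Carath\'eodory's theorem for cones, nonnegative budgets with at most $3K$ nonzero entries give the same numbers. Delete the other agents.
\end{proof}

\subsection{An Algorithm for Weighted Robust Budgeted Allocation}

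Let $\Delta_K$ denote the probability simplex in $\mathbb R^K$. We use the KKM lemma in the following form.

\begin{proposition}[\cite{KKM}]\label{prop:kkm}
Let $F_1,\dots,F_K$ be closed subsets of $\Delta_K$. If every $\omega\in\Delta_K$ lies in some $F_k$ with $\omega_k>0$, then the sets $F_k$ have a common point.
\end{proposition}

\begin{lemma}\label{lem:plan}
If $r$ has no obstruction, then for all budgets and every forecast there is a plan $x$ such that
\begin{equation}\label{eq:good}
V(x,y)\ge\Psi_r(t,y)\qquad\text{for every scenario $(t,y)$ with $t\in P$.}
\end{equation}
Running $\Follow(x)$ with such a plan attains $r$.
\end{lemma}
\begin{proof}
Each scenario imposes a closed condition on $x$, and $P$ is compact. So it suffices to satisfy~\eqref{eq:good} for finitely many scenarios $(t^1,y^1),\dots,(t^K,y^K)$ with $t^k\in P$. For $\omega\in\Delta_K$, the vector $x(\omega)=\sum_k\omega_kt^k$ is a plan because $P$ is convex. The sets
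\[
F_k=\{\omega\in\Delta_K: V(x(\omega),y^k)\ge\Psi_r(t^k,y^k)\}
\]
are closed. If some $\omega$ lay in no $F_k$ with $\omega_k>0$, the scenarios in its support would form an obstruction. By Proposition~\ref{prop:kkm} some $\omega$ lies in every $F_k$, and $x(\omega)$ is the plan we need.

Condition~\eqref{eq:good} depends only on the budgets and the forecast, so the plan can be chosen in advance. On a $\lambda$-stochastic instance, the pair $(t,y)$ of Theorem~\ref{thm:follow} is a scenario with $t\in P$ and $\Psi_r(t,y)=r(\lambda)\E[\Opt]$. Hence $\Follow(x)$ has ratio at least $r(\lambda)-O(\eps^{1/3})$.
\end{proof}

\begin{remark}
The plan can be found without computing a fixed point. Let $r$ be a step function with rational breakpoints and values, and suppose $P\ne\{0\}$. A step of height $c$ starting at $\alpha$ requires $V(x,y)\ge c\val{t+y}$ for all scenarios with $t\in P$ and $\val{t}\ge\alpha\val{t+y}$. (If the step omits its left endpoint, the boundary case follows by continuity.) The least slack in these constraints is concave in $x$, and one linear program per step gives its value and a supergradient. The ellipsoid method thus finds in polynomial time a plan with slack at least $-\eps W$, which costs $O(\eps)$ in the ratio.
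\end{remark}

\subsection{Matching Hardness}

For a forecast with one type, the plans are cut out of the unit cube by a single linear inequality. We first find an inequality under which every plan fails, using the Gale--Nikaido--Debreu lemma. We then build the instance.

\begin{proposition}[\cite{Gale,Nikaido,Debreu}]\label{prop:gnd}
Let $Z$ assign to each $p\in\Delta_n$ a nonempty convex subset of a fixed compact set in $\mathbb R^n$. Suppose that $Z$ has a closed graph and that $p\cdot z\le0$ whenever $z\in Z(p)$. Then some $Z(p)$ contains a vector with no positive coordinate.
\end{proposition}

For the rest of this subsection, fix an obstruction to $r$ with budgets $B_j$, scenarios $(t^k,y^k)$ and average $x^\circ=\sum_k\omega_kt^k$. Write $\Psi_k=\Psi_r(t^k,y^k)$ and $\beta=\sum_jB_j$.

\begin{lemma}\label{lem:prices}
There are $p_1,\dots,p_n,M,\gamma>0$ with the following property. For every $x\in[0,1]^n$ with $p\cdot x\le M$, there is a $k$ with $p\cdot t^k\le M$ and $V(x,y^k)\le\Psi_k-\gamma$.
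\end{lemma}
\begin{proof}
Choose $\eta>0$ with $V(x^\circ,y^k)+\eta\beta<\Psi_k$ for all $k$. For $p\in\Delta_n$ define
\begin{gather*}
M(p)=p\cdot x^\circ+\eta,\qquad J(p)=\{k:p\cdot t^k<M(p)\},\\
G(p)=\{x\in[0,1]^n: p\cdot x\le M(p),\ V(x,y^k)\ge\Psi_k\text{ for all }k\in J(p)\}.
\end{gather*}
The set $J(p)$ is nonempty because $x^\circ$ is an average of the $t^k$. The set $G(p)$ is convex because $V$ is concave in $x$. The graph of $G$ is closed because $V$ is continuous and $J(p)\subseteq J(p')$ for all $p'$ near $p$.

Suppose that $G(p)$ is nonempty for every strictly positive $p\in\Delta_n$. By compactness it is then nonempty on all of $\Delta_n$. Proposition~\ref{prop:gnd} applies to $Z(p)=G(p)-x^\circ-\eta\mathbf 1$ and gives a $p$ and an $x\in G(p)$ with $x_j\le x_j^\circ+\eta$ for all $j$. Since $0\le\partial V/\partial x_j\le B_j$, any $k\in J(p)$ has
\[
\Psi_k\le V(x,y^k)\le V(x^\circ,y^k)+\eta\beta<\Psi_k,
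\]
a contradiction.

So $G(p)$ is empty for some strictly positive $p$. Put $M=M(p)$. The continuous function $\max_{k\in J(p)}(\Psi_k-V(x,y^k))$ is positive on the compact set $\{x\in[0,1]^n:p\cdot x\le M\}$. Let $\gamma$ be its minimum there.
\end{proof}

\begin{lemma}\label{lem:hard}
A curve that has an obstruction is not attainable. This holds even if the forecast has a single type and all stochastic items arrive first.
\end{lemma}
\begin{proof}
Take $p,M,\gamma$ from Lemma~\ref{lem:prices}. Let $N$ be a large integer, and let $f$ be large compared with $N$. Replace each agent $j$ by a group of $N$ agents with budget $B_j/N$ each. The forecast consists of $f$ identical items, with weight $w_j=B_jM/(p_jf)$ for every agent of group $j$. These items arrive first.

Fix a randomized algorithm, and let $x_j$ be the expected average load of group $j$ after the forecast items. Group $j$ has received $B_jx_j/w_j=fp_jx_j/M$ items in expectation, so $p\cdot x\le M$. Take the index $k$ given by Lemma~\ref{lem:prices} and write $(t,y)=(t^k,y^k)$.

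The spike visits the groups one after another. In group $j$ we independently pick a uniformly random ordered list of $L_j=\lfloor(N-1)y_j\rfloor$ distinct agents. In phase $i=1,\dots,L_j$ we send $f$ items that have weight $B_j/(Nf)$ for the agents in positions $i,\dots,L_j$ of the list, and weight zero for all others. For any $\eps>0$, the instance is $\eps$-regular once $f$ is large enough.

\emph{The algorithm.} Consider the agent in position $s$ of list $j$. It is a uniformly random member of its group, so its expected free capacity after the forecast is $1-x_j$. Given everything that has happened up to the end of phase $i\le s$, it is uniform among the $L_j-i+1$ agents eligible in that phase. Each phase carries one unit of load. So the expected load that this agent receives from the spike is at most
\[
\min\Bigl\{1-x_j,\ \sum_{i=1}^s\frac1{L_j-i+1}\Bigr\}\le g_j(s/L_j),
\quad\text{where } g_j(v)=\min\{1-x_j,-\ln(1-v)\}.
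\]
The function $g_j$ is nondecreasing with values in $[0,1]$, and $\int_0^1g_j=\int_0^{1-x_j}e^{-z}dz=\phi(x_j)$. The sum over $s$ is thus at most $L_j\phi(x_j)+1$. Hence, for some fixed choice of the lists,
\begin{equation}\label{eq:algupper}
\E[\Alg]\le V(x,y)+\beta/N\le\Psi_k-\gamma+\beta/N.
\end{equation}

\emph{The optimum.} Giving phase $i$ to the agent in position $i$ earns $Y'=\sum_jB_jL_j/N$, and no allocation earns more from the spike. We have $\val{y}-2\beta/N\le Y'\le(1-1/N)\val{y}$. Group $j$ has $N-L_j\ge Nt_j$ unlisted agents. Give each of them forecast items of total weight $B_jt_j/(N-L_j)$, rounded down to a multiple of $w_j$. This respects the budgets and uses at most $\sum_jB_jt_j/w_j=f\,(p\cdot t)/M\le f$ items. For large $f$ it earns some $T'\ge(1-1/N)\val{t}$. Therefore $\Opt\ge T'+Y'\ge\val{t+y}-3\beta/N>0$, and the instance is $\lambda$-stochastic with
\[
\lambda\ge1-\frac{Y'}{\Opt}\ge\frac{T'}{T'+Y'}\ge\frac{\val{t}}{\val{t+y}}.
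\]
As $r$ is nondecreasing, $r(\lambda)\Opt\ge\Psi_k-3r(1)\beta/N$.

Together with~\eqref{eq:algupper} and $\Opt\le\beta$, this gives, for large $N$,
\[
r(\lambda)\Opt-\E[\Alg]\ge\frac\gamma2\ge\frac{\gamma}{2\beta}\,\Opt .
\]
The constant $\gamma/(2\beta)$ depends on neither the algorithm nor $\eps$, so $r$ is not attainable.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Explicit Guarantees for Adversarial and Stochastic Input}

\subsection{The Worst Case Against an Accurate Forecast}

Suppose that an algorithm must be $R$-competitive on every input, where $0<R\le1-1/e$. We determine its best possible ratio on $1$-stochastic inputs. For $z\in[0,1]$ and $u\in(0,1]$, define
\begin{align*}
m(z)&=\max\{0,\ R-\phi(z)\},\\
\sigma(u)&=\max\Bigl\{0,\ \frac Ru-1+\sup_{0<z\le u}m(z)\Bigl(\frac1z-\frac1u\Bigr)\Bigr\},\\
C^*(R)&=\inf\Bigl\{x+\frac{x-m(x)}{\sigma(1-x)}\ :\ 0<x<1,\ \sigma(1-x)>0\Bigr\}.
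\end{align*}

\begin{theorem}\label{thm:frontier}
Let $C\ge R$. The curve that equals $R$ on $[0,1)$ and $C$ at $1$ is attainable if and only if $C\le C^*(R)$. In that case the curve $\max\{R,C\lambda\}$ is attainable as well. Moreover, $C^*(R)=1$ if and only if $R\le1/2$, and
\[
C^*(1-1/e)=1-\max_{0<x<1}\frac{(1-x)(e^x-1-x)}{(e-1)\,x}=0.9127\ldots
\]
\end{theorem}

We need a few elementary facts. The function $m$ is convex with $m(0)=0$ and $m(1)=R$, so $m(z)\le Rz$. Since $(1-R)z-(1-z)(R-\phi(z))=h(z)-R\ge0$, we also have
\begin{equation}\label{eq:m}
(1-z)\,m(z)\le(1-R)\,z .
\end{equation}
It follows that $\sigma(1)=0$. The supremum in $\sigma$ does not change if $z$ ranges over $(0,1]$, so $\sigma(u)$ is a convex function of $1/u$. Finally, $\sigma(u)\to\infty$ as $u\to0$, which gives $C^*(R)\le1$.

\begin{lemma}\label{lem:pointwise}
Let $R\le C\le C^*(R)$, $u\in(0,1]$, $t,s\in[0,1]$ and $x=ut+(1-u)s$. Then
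\[
x-Rt-(1-t)\,m(x)+\sigma(u)(x-Cs)\ge0 .
\]
\end{lemma}
\begin{proof}
The left side is concave in $s$, so we may assume $s\in\{0,1\}$. If $s=0$, then $t=x/u$. The left side is zero for $x=0$, and otherwise it equals
\[
x\Bigl(\sigma(u)+1-\frac Ru-m(x)\Bigl(\frac1x-\frac1u\Bigr)\Bigr)\ge0 .
\]
If $s=1$, then $1-t=(1-x)/u$ with $1-x\le u\le1$, and the left side equals
\[
g(u)=(x-R)+\frac{1-x}{u}\,(R-m(x))+\sigma(u)(x-C).
\]
For $x\ge C$ all three terms are nonnegative. For $x<C$, hold $x$ fixed. Then $g$ is a concave function of $1/u$, so it suffices to check the two ends of $[1-x,1]$. At one end, $g(1)=(1-R)x-(1-x)m(x)\ge0$ by~\eqref{eq:m}. At the other, $g(1-x)=x-m(x)+\sigma(1-x)(x-C)$. This is nonnegative by $C\le C^*(R)$ if $\sigma(1-x)>0$, and by $m(x)\le x$ otherwise.
\end{proof}

\begin{lemma}\label{lem:noobs}
If $R\le C\le C^*(R)$, the curve $\max\{R,C\lambda\}$ has no obstruction.
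\end{lemma}
\begin{proof}
Suppose there is one. Call scenario $k$ \emph{low} if $V(x,y^k)<R\val{t^k+y^k}$. Every other scenario has $\val{x}\le V(x,y^k)<C\val{t^k}$. Let $u$ be the total weight of the low scenarios. If $u=0$, averaging gives $\val{x}<C\val{x}$, which contradicts $C\le1$. So $u>0$.

Let $t$ be the weighted average of $t^k$ over the low scenarios, and let $s$ be the weighted average over the others ($s=0$ if $u=1$). Then $x=ut+(1-u)s$. We have $y_j^k(R-\phi(x_j))\le(1-t_j^k)\,m(x_j)$, so averaging over the low scenarios gives
\[
\sum_jB_j\bigl(x_j-Rt_j-(1-t_j)m(x_j)\bigr)<0 .
\]
Averaging over the others gives $\sigma(u)\sum_jB_j(x_j-Cs_j)\le0$, which also holds for $u=1$ since $\sigma(1)=0$. The sum of these two inequalities contradicts Lemma~\ref{lem:pointwise}.
\end{proof}

\begin{lemma}\label{lem:obs}
Every curve with $r(0)\ge R$ and $r(1)>C^*(R)$ has an obstruction.
\end{lemma}
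\begin{proof}
Let $C=r(1)$. By the definition of $C^*(R)$ there are $v\in(0,1)$, $u=1-v$ and $z\in(0,u]$ such that
\[
\kappa:=\frac Ru-1+m(z)\Bigl(\frac1z-\frac1u\Bigr)>0
\qquad\text{and}\qquad \frac{v-m(v)}{\kappa}<C-v .
\]
Take two agents. Let $B_2=1$, and choose $B_1>0$ so that $B_1z$ lies strictly between the two sides of the last inequality. Let $\omega=(u,v)$, $t^1=(z/u,0)$ and $t^2=(0,1)$, so that $x=(z,v)$. Let $y^2=0$, and let $y^1_j$ be $1-t_j^1$ if $m(x_j)>0$ and $0$ otherwise. Then
\[
V(x,y^1)-R\val{t^1+y^1}=-B_1z\kappa+v-m(v)<0,
\qquad V(x,y^2)=B_1z+v<C=\Psi_r(t^2,y^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
The statements on attainability follow from Theorem~\ref{thm:main} and Lemmas~\ref{lem:noobs} and~\ref{lem:obs}. It remains to evaluate $C^*$. Write $u=1-x$. The expression in the infimum is at least $1$ exactly when $x-m(x)\ge u\sigma(u)$. If $R\le1/2$ and $\sigma(u)>0$, then $m(z)\le Rz$ gives
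\[
u\sigma(u)\le R-u+Ru\le(1-R)(1-u)\le x-m(x).
\]
If $R>1/2$, the condition fails for small $u$, because $u\sigma(u)\to R$ and $x-m(x)\to1-R$.

For $R=1-1/e$ we have $m(z)=(e^z-1)/e$. The supremum in $\sigma(u)$ is at most $1/e$ by~\eqref{eq:m}, and this value is approached as $z\to0$. So $\sigma(1-x)=Rx/(1-x)$, and substitution gives the stated formula. The maximum is near $x=0.545$.
\end{proof}

\subsection{Spikes of Intermediate Size}\label{sec:potential}

We now compare attainable curves with the upper bound $h$ of~\cite{EKM}. The function $h$ is increasing and convex, with $h'(z)=ze^{z-1}$ and $h''(z)=(1+z)e^{z-1}$. Its tangent at $\theta$ is $a_\theta\lambda+b_\theta(1-\lambda)$, where
\[
a_\theta=h(\theta)+(1-\theta)h'(\theta),\qquad b_\theta=h(\theta)-\theta h'(\theta).
\]
For the curves below, a plan satisfying~\eqref{eq:good} has a direct description. Given a continuous nonincreasing function $q:[0,1]\to[0,1]$, a \emph{$q$-plan} is a maximizer of $\sum_jB_j\int_0^{x_j}q(z)\,dz$ over $x\in P$.

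\begin{lemma}\label{lem:potential}
Suppose that $a$, $b$ and $\nu\ge0$ satisfy, for all $z\in[0,1]$,
\begin{equation}\label{eq:cert}
z+\nu(1-z)q(z)\ge a\qquad\text{and}\qquad z+\phi(z)-\nu zq(z)\ge b .
\end{equation}
Let $x$ be a $q$-plan and let $(t,y)$ be a scenario with $t\in P$. If $\nu\le1$, or if $t_j+y_j=1$ for all $j$, then $V(x,y)\ge a\val{t}+b\val{y}$.
\end{lemma}
\begin{proof}
The expression $x_j+y_j\phi(x_j)-at_j-by_j+\nu q(x_j)(t_j-x_j)$ is affine in $(t_j,y_j)$. It is nonnegative at $(1,0)$ and $(0,1)$ by~\eqref{eq:cert}, and also at $(0,0)$ if $\nu\le1$. Under either hypothesis it is therefore nonnegative for every $j$. Multiply by $B_j$ and sum. The claim follows since first-order optimality of $x$ gives $\sum_jB_jq(x_j)(t_j-x_j)\le0$.
\end{proof}

One choice of $q$ satisfies~\eqref{eq:cert} for all tangents of $h$ together. Let
\[
q^*(z)=\exp\Bigl(-\int_0^z\frac{e^{s-1}}{h(s)}\,ds\Bigr),
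\]
and let $\lambda^*=0.4972\ldots$ be the point where the decreasing function $q^*$ meets the increasing function $h$.

\begin{theorem}\label{thm:interval}
Following a $q^*$-plan attains the curve that equals $h$ on $[0,\lambda^*]$ and continues along the tangent at $\lambda^*$. This tangent is at least $0.546+0.3\lambda$. On instances where the optimum exhausts every budget, the same algorithm has ratio $h(\lambda)-O(\eps^{1/3})$ for all $\lambda\in[0,1]$.
\end{theorem}
\begin{proof}
Write $q=q^*$ and $\nu_\theta=h(\theta)/q(\theta)$. Differentiating in $\theta$ gives
\[
\nu_\theta'=\frac{h''(\theta)}{q(\theta)},\qquad a_\theta'=(1-\theta)h''(\theta),\qquad b_\theta'=-\theta h''(\theta).
\]
Fix $z$, and let $S_1(\theta)=z+\nu_\theta(1-z)q(z)-a_\theta$ and $S_2(\theta)=z+\phi(z)-\nu_\theta zq(z)-b_\theta$ be the slacks in~\eqref{eq:cert}. Both vanish at $\theta=z$, since
\[
S_1(z)=z(1-h(z))-(1-z)h'(z)=0,\qquad
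S_2(z)=(1+z)(1-h(z))-e^{z-1}+zh'(z)=0 .
\]
Their derivatives are
\[
S_1'(\theta)=\nu'_\theta\bigl((1-z)q(z)-(1-\theta)q(\theta)\bigr),\qquad
S_2'(\theta)=\nu'_\theta\bigl(\theta q(\theta)-zq(z)\bigr).
\]
The function $(1-z)q(z)$ is decreasing. The function $zq(z)$ is nondecreasing, as its derivative is $q(z)\phi(z)/h(z)$. So both slacks are smallest at $\theta=z$, and $(a_\theta,b_\theta,\nu_\theta)$ satisfies~\eqref{eq:cert} for every $\theta$.

We have $\nu_\theta\le1$ exactly when $\theta\le\lambda^*$. For a scenario of share $\lambda$, apply Lemma~\ref{lem:potential} with $\theta=\min\{\lambda,\lambda^*\}$, or with $\theta=\lambda$ if all budgets are exhausted. Theorem~\ref{thm:follow} turns this into the claimed ratios. Numerically, $a_{\lambda^*}=0.847\ldots$ and $b_{\lambda^*}=0.546\ldots$
\end{proof}

We do not claim that $[0,\lambda^*]$ is the longest interval on which $h$ can be matched. On all of $[0,1]$, the best attainable multiple of $h$ is $\rho(h)\,h$ by Theorem~\ref{thm:main}, and we bound this constant from both sides.

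\begin{theorem}\label{thm:uniform}
$0.93\le\rho(h)<0.952$.
\end{theorem}
\begin{proof}
For the upper bound, take $B=(0.78,1)$ and $\omega=(0.222,0.778)$, with $t^1=(1,0)$, $y^1=t^2=(0,1)$ and $y^2=0$. Then $\val{x}=0.95116$, which is the ratio of the second scenario. The ratio of the first is
\[
\frac{0.95116+1-e^{-0.222}}{1.78-e^{-1/1.78}}<\frac{1.1503}{1.2098}<0.951 .
\]

For the lower bound, let $Q(z)=\max\{1-\frac32z,\ 0.93-z,\ 0\}$ and $q(z)=Q(z)/(1-z)$, with $q(1)=0$. This function is continuous and nonincreasing, and $q(0)=1$. We apply Lemma~\ref{lem:potential} with
\[
(a,b,\nu)=(\tfrac23,\ 0.597,\ \tfrac23)\qquad\text{and}\qquad(a,b,\nu)=(0.93,\ 0.42,\ 1).
\]
The first line $a\lambda+b(1-\lambda)$ is at least $0.93\,h$ at $\lambda=0$ and $\lambda=0.4$, and the second is at least $0.93\,h$ at $\lambda=0.4$ and $\lambda=1$. (Note that $0.93\,h(0.4)<0.624$.) As $h$ is convex, the larger of the two lines is at least $0.93\,h$ everywhere. It remains to check~\eqref{eq:cert}.

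The first inequality of~\eqref{eq:cert} reads $z+\nu Q(z)\ge a$ and holds by the choice of $Q$. The second is clear for $z\ge0.93$. For smaller $z$, multiplying it by $1-z$ turns it into
\[
h(z)\ge z^2+\nu zQ(z)+b(1-z).
\]
For $z\le0.14$ we have $Q(z)=1-\frac32z$, and the right side is below $0.61<h(0)$ for both triples. For $0.14\le z\le0.93$, the right side is $0.597+0.023z+z^2/3$ for the first triple and $0.42+0.51z$ for the second. Let $d$ be $h$ minus this polynomial. In both cases $d'$ is convex and $d'(0)<0$, so $d'$ changes sign at most once. With $z_0=0.64$ and $z_0=0.69$ respectively, direct evaluation gives
\[
d(z_0)>0.0005,\qquad -0.004<d'(z_0)<0<d'(z_0+0.01),
\]
and $d''>0$ on $[z_0,1]$. So $d$ is smallest in $[z_0,z_0+0.01]$, where it exceeds $0.0005-0.00004>0$. Hence $0.93\,h$ is attainable, and $\rho(h)\ge0.93$ by Theorem~\ref{thm:main}.
\end{proof}

\end{document}
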